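\documentclass[reqno,11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,enumerate,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}

\title[Anisotropic CBO with rough objectives]{Uniqueness and Non-uniqueness for the Anisotropic Consensus-based Optimization Equation with Rough Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how far the hypotheses for uniqueness can be weakened in the Fokker--Planck equation of anisotropic consensus-based optimization. The objective has two-sided polynomial growth and the initial density has a finite fourth moment. For bounded initial densities we prove existence and uniqueness for every continuous objective, with no condition on its modulus of continuity. If the initial density is uniformly continuous, the objective need only be Borel. In every dimension $d\ge2$, neither continuity nor boundedness can be dropped: we construct a discontinuous objective and a bounded density with a continuum of solutions, and a continuous objective for which the same happens with a density satisfying any prescribed integrability condition short of boundedness. These objectives are uniformly close to $|x|^2$. The proofs combine a short-time expansion near the degenerate hyperplanes with a Carleson measure estimate. We also show that $1/2$ is the optimal exponent for spatial translations, locally in space-time $L^2$, of solutions with bounded initial density.
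\end{abstract}

\maketitle

\noindent{\small\textbf{MSC (2020):} 35A02, 35K65, 35Q84, 60H07, 90C26}

\noindent{\small\textbf{Keywords:} Consensus-based optimization, Degenerate diffusion, Non-uniqueness, Carleson measures, Translation estimates}

\section{Introduction}

Consensus-based optimization (CBO), introduced in \cite{PTTM} and analyzed in \cite{CCTT}, searches for a minimizer of $L:\R^d\to\R$ with a cloud of interacting particles. Each particle is attracted to a weighted average of the cloud and receives noise proportional to its distance from that average. In the anisotropic version of \cite{CJLZ}, the noise acts on each coordinate separately. Given $\lambda,\sigma,\beta>0$, the mean-field dynamics is
\[
dX_t=-\lambda\bigl(X_t-m_\beta^L(\rho_t)\bigr)dt+\sigma\operatorname{diag}\bigl(X_t-m_\beta^L(\rho_t)\bigr)dB_t,
\qquad
m_\beta^L(\rho):=\frac{\int xw\,d\rho}{\int w\,d\rho},
\]
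where $w:=e^{-\beta L}$ and $\rho_t$ is the law of $X_t$. This law solves
\begin{equation}\label{CBO}
\partial_t\rho=\lambda\nabla\cdot\bigl((x-m_\beta^L(\rho_t))\rho\bigr)
+\frac{\sigma^2}{2}\sum_{i=1}^d\partial_{ii}\bigl((x_i-m_{\beta,i}^L(\rho_t))^2\rho\bigr).
\end{equation}

The method uses only values of $L$, and \eqref{CBO} makes sense for Borel objectives. Nevertheless, the uniqueness theorems for \eqref{CBO} that we know of assume that $L$ is locally Lipschitz. For the probabilistic well-posedness theory of CBO, see Gerber, Hoffmann and Vaes \cite{GHV}, Baldi \cite{Baldi}, and Hong, Liu and Stannat \cite[Section 4.3]{HLS}. The PDE theory of the isotropic model, whose diffusion vanishes at a single point, is developed in \cite{FS,WLH,Sun}.

The closest work is that of Li and Huang \cite{LH}. They prove existence and uniqueness for \eqref{CBO} when $\rho_0\in L^\infty\cap\mathcal P_4$ and $L$ satisfies a weighted Lipschitz condition and a two-sided growth condition. Their existence proof handles the degenerate hyperplanes $\{x_i=m^L_{\beta,i}(\rho_t)\}$ by a spatial translation estimate of order $1/3$. Their uniqueness proof uses the Lipschitz continuity of $m_\beta^L$ in the Wasserstein distance. We show that the Lipschitz condition can be replaced by continuity alone, and that for $d\ge2$ the resulting theorem fails if either continuity of $L$ or boundedness of $\rho_0$ is removed.

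The following heuristic explains why this is a borderline problem. Suppose that two consensus paths differ by $b(t)$. For a particle at distance $y$ from a degenerate hyperplane, the accumulated variances differ by a relative amount of order $(ty)^{-1}\int_0^tb$. The function $1/|y|$ just fails to be integrable across a hyperplane, so for bounded $\rho_0$ and $w$ one expects at best
\begin{equation}\label{heur}
|b(t)|\lesssim\log\frac1{|b(t)|}\cdot\frac1t\int_0^t|b(s)|\,ds .
\end{equation}
This combines the singularity $1/t$ of Nagumo's criterion \cite{Nagumo} with an Osgood logarithm. However small the constant, it admits $b=\exp(-t^{-\varepsilon})$ for small $\varepsilon$. The main point of our uniqueness proof is that \eqref{heur} cannot be saturated at all time scales: each dyadic interval near the hyperplane makes a bounded contribution, summed over all dyadic times. In the other direction, oscillations like $\sin(1/x_i)$ in both $\rho_0$ and $L$ use a new interval at every time scale. They produce the equation $b\approx\frac{\kappa}{t}\int_0^tb$ with $\kappa$ large.

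\begin{assump}\label{ass}
The function $L$ is Borel, and there are $k_1,k_2,\ell>0$ such that
\[
k_1|x|^\ell-k_2\le L(x)\le k_2(1+|x|^\ell),\qquad x\in\R^d .
\]
\end{assump}

This is the growth condition of \cite{LH}. We write $\mathcal P_4$ for the probability measures on $\R^d$ with finite fourth moment, and identify densities with measures.

\begin{definition}[Weak solutions]
A weak solution on $[0,T]$ with initial datum $\rho_0$ is a narrowly continuous curve $(\rho_t)_{0\le t\le T}$ of probability measures that starts at $\rho_0$, has bounded fourth moments, and satisfies \eqref{CBO} in the sense of distributions.
\end{definition}

If $\rho_0\in L^q$ for every $q<\infty$, then by Section~\ref{sec:linear} every weak solution lies in $L^\infty(0,T;L^q)$ for these $q$. Hence $\partial_t\rho\in L^\infty(0,T;H^{-2}_{\rm loc})$. All solutions in the next three theorems therefore belong to the class used in \cite{LH}.

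\begin{theorem}[Uniqueness]\label{thm:U}
Let $d\ge1$, let $L$ satisfy Assumption~\ref{ass}, and let $\rho_0\in L^\infty(\R^d)\cap\mathcal P_4$. Suppose that $L$ is continuous or that $\rho_0$ is uniformly continuous. Then for every $T>0$ equation \eqref{CBO} has exactly one weak solution on $[0,T]$.
\end{theorem}

\begin{theorem}[Non-uniqueness]\label{thm:N}
Let $d\ge2$ and $\lambda,\sigma,\beta,\varepsilon>0$, and let $\Theta:[0,\infty)\to[0,\infty)$ be nondecreasing with $\Theta(0)=0$. There are a Borel objective $L$, smooth outside $\{x_1x_2=0\}$ and satisfying $\bigl|L(x)-|x|^2\bigr|\le\varepsilon$, a compactly supported probability density $\rho_0$, and $p\ge2$ with the following property. For every $T>0$ and every $\alpha\in[-1,1]$ there is a weak solution $\rho^\alpha$ on $[0,T]$, with initial datum $\rho_0$, such that
\[
m_\beta^L(\rho^\alpha_t)=\alpha t^p(e_1+e_2)+O(t^{p+1/5})\qquad\text{as }t\to0 .
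\]
The data can be chosen to satisfy either one of the following:
\begin{enumerate}[\rm(a)]
\item $\rho_0$ is bounded;
\item $L$ is continuous, $\rho_0\in L^q$ for all $q<\infty$, and $\int\Theta(\rho_0)\,dx<\infty$.
\end{enumerate}
\end{theorem}

The examples rely on a feedback between two coordinates, and we make no non-uniqueness claim for $d=1$. Our estimates also determine the translation exponent of the solutions.

\begin{theorem}[Optimal spatial translations]\label{thm:T}
Let $d\ge1$ and $T,R>0$.
\begin{enumerate}[\rm(i)]
\item Under Assumption~\ref{ass}, every weak solution with $\rho_0\in L^\infty\cap\mathcal P_4$ satisfies
\[
\|\rho(t,x+y)-\rho(t,x)\|_{L^2((0,T)\times B_R)}\le C\|\rho_0\|_\infty|y|^{1/2},\qquad|y|\le1,
\]
where $C$ depends only on $d,\lambda,\sigma,T,R$.
\item For $L=|x|^2$ there is a bounded, compactly supported $\rho_0$ for which the left side is at least $c\,h^{1/2}$, with $c>0$, for $y=he_1$ and all small $h>0$. For this solution, $\rho_t\notin BV(B_R)$ for every $t\in[0,T]$.
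\end{enumerate}
\end{theorem}

The regularized solutions of \cite{LH} converge in $L^2$ along a subsequence. By (ii), they cannot in general satisfy a uniform translation estimate of order greater than $1/2$. Nor can they be bounded in $L^1(0,T;W^{1,1}(B_R))$. Part (i) concerns the solutions themselves and not their regularizations.

Non-uniqueness for other McKean--Vlasov equations is known from \cite{Sch,MRS,BNP}. Like Bergerhausen, Nikolaev and Pr\"omel \cite{BNP}, we obtain nontrivial solutions from Schauder's theorem on a set of paths with power-law bounds. The limiting mechanism is the one behind Perron's examples for the sharpness of Nagumo's criterion \cite{Perron}; criteria of Perron--Nagumo type for McKean--Vlasov equations appear in \cite{LL}. In Theorem~\ref{thm:T}(ii), symmetry keeps the consensus point fixed so that a singularity persists, as in Sun's isotropic examples \cite[Appendix B]{Sun}. The Carleson measure estimate that we use is the classical one of \cite{FeSt}.

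We shall need the following standard result \cite[Section 2.1, in particular Proposition 2.1.4]{Nualart}. Here $\mathcal D$ is the Malliavin derivative and $\mathbb D^\infty$ is the intersection of the Sobolev spaces $\mathbb D^{k,q}$.

\begin{theorem}[Malliavin integration by parts]\label{thm:IBP}
Let $Y,F\in\mathbb D^\infty$, and suppose that $\|\mathcal DY\|_{L^2}^{-1}$ has moments of all orders. Then $Y$ has a density, and
\[
|\E[F\varphi^{(k)}(Y)]|\le C\bigl(\E|\varphi(Y)|^2\bigr)^{1/2}
\]
for all $k$ and all smooth $\varphi$ with polynomially bounded derivatives. The constant depends only on $k$ and on upper bounds for finitely many of these moments and of the Sobolev norms of $Y$ and $F$.
\end{theorem}

Section~\ref{sec:linear} reduces \eqref{CBO} to an equation for the consensus path. Section~\ref{sec:sens} shows how one coordinate responds to a change of that path. Sections~\ref{sec:U}, \ref{sec:N} and \ref{sec:T} prove Theorems~\ref{thm:U}, \ref{thm:N} and \ref{thm:T}.

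\section{A Priori Estimates for the Linear Problem}\label{sec:linear}

For a bounded Borel path $m:[0,T]\to\R^d$, consider
\begin{equation}\label{SDE}
dX_t=-\lambda(X_t-m_t)\,dt+\sigma\operatorname{diag}(X_t-m_t)\,dB_t,\qquad X_0=x,
\end{equation}
and put $P^m_tg(x)=\E g(X_t)$. The coordinates of $X$ are independent, and $X_t=G_tx+H_t$. Here $H$ is the solution with $x=0$, and $G_t$ is diagonal with entries $\exp(\sigma B^i_t-(\lambda+\sigma^2/2)t)$. For $f\in L^1$ let
\begin{equation}\label{push}
f_t^m(x):=\E\bigl[(\det G_t)^{-1}f\bigl(G_t^{-1}(x-H_t)\bigr)\bigr],\qquad\text{so that}\quad\int f_t^mg=\int fP_t^mg .
\end{equation}
When a second path $\tilde m$ is given, we write $P_t=P^m_t$, $\tilde P_t=P_t^{\tilde m}$ and $b=\tilde m-m$.

\begin{lemma}[Basic estimates]\label{lem:basic}
Let $f\in L^1(\R^d)$ and $0\le t\le T$.
\begin{enumerate}[\rm(i)]
\item $\|f_t^m\|_q\le C\|f\|_q$ for $1\le q\le\infty$. If $f\in C_0(\R^d)$, then $f^m_t\in C_0(\R^d)$.
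\item For bounded $g$,
\[
\Bigl|\int f(\tilde P_t-P_t)g\Bigr|\le C\|b\|_{L^2(0,t)}\min\bigl\{\|f\|_1\|\nabla g\|_\infty,\ \|\nabla f\|_1\|g\|_\infty\bigr\}.
\]
\item For every $M$, the map $(t,m)\mapsto f_t^m\in L^1$ is uniformly continuous on $[0,T]\times\{\|m\|_\infty\le M\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{push}, Minkowski's inequality and dominated convergence. The matrix $G$ does not depend on the path, and It\^o's formula and Gr\"onwall's inequality give $\E|\tilde H_t-H_t|^2\le C\|b\|_{L^2(0,t)}^2$. The integral in (ii) is bounded both by $\|f\|_1\|\nabla g\|_\infty\E|\tilde H_t-H_t|$ and by $\|\nabla f\|_1\|g\|_\infty\E|G_t^{-1}(\tilde H_t-H_t)|$. This proves (ii).

By (i), it suffices to prove (iii) for $f\in C_c^\infty$. Then \eqref{push} shows that $f_t^m$ is bounded in the Schwartz space, so the Fokker--Planck equation of \eqref{SDE} bounds $\|\partial_tf_t^m\|_1$. The dependence on $m$ is controlled by (ii).
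\end{proof}

\begin{lemma}[Existence and reduction to the consensus path]\label{lem:red}
Let Assumption~\ref{ass} hold and let $\rho_0\in L^1\cap\mathcal P_4$. Write $\rho_t^m=(\rho_0)_t^m$ and $\Phi(m)_t=m_\beta^L(\rho^m_t)$. Then $\Phi$ is a continuous map of $C([0,T];\R^d)$ that sends bounded sets to relatively compact sets, and it has a fixed point. The weak solutions are exactly the curves $\rho^m$ with $m$ a fixed point of $\Phi$.
\end{lemma}

\begin{proof}
For $\varrho\in\mathcal P_4$ put $R^2=1+2\int|x|^2d\varrho$. Then $\varrho(B_R)\ge1/2$, so $\int w\,d\varrho\ge\frac12e^{-\beta k_2(1+R^\ell)}$. By the lower bound on $L$, we have $w(x)\le2\int w\,d\varrho$ for $|x|\ge CR$. Hence
\begin{equation}\label{mbound}
|m_\beta^L(\varrho)|\le CR+2\int|x|\,d\varrho\le C'R .
\end{equation}
The functions $w$ and $xw$ are bounded, and the denominator of $\Phi$ is bounded below on bounded sets of paths. Continuity and compactness thus follow from Lemma~\ref{lem:basic}(iii) and the Arzel\`a--Ascoli theorem.

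Let $\Pi_M$ be the projection of $\R^d$ onto $\overline B_M$. Schauder's theorem gives $m$ with $m=\Pi_M\Phi(m)$. By \eqref{mbound}, It\^o's formula and Gr\"onwall's inequality, the second moments of $\rho^m$ are bounded independently of $M$. So is $\Phi(m)$, and thus $m=\Phi(m)$ for large $M$. Every fixed point gives a weak solution, by It\^o's formula.

Conversely, if $\rho$ is a weak solution, then $m_t=m_\beta^L(\rho_t)$ is Borel and bounded. The superposition principle \cite[Theorem 2.5]{Tre} says that a narrowly continuous probability solution of a linear Fokker--Planck equation, with coefficients in $L^1(\rho_t\,dt)$, consists of the marginals of a solution of the martingale problem. Since \eqref{SDE} is well posed, we get $\rho=\rho^m$, as in \cite{LH}. Finally, $m$ is continuous by Lemma~\ref{lem:basic}(iii).
\end{proof}

\section{The sensitivity estimates}\label{sec:sens}

In this section $d=1$, and $\lambda$ may be any real number. For $0<t\le T$ define
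\[
\bar m_t=\frac1t\int_0^tm_s\,ds,\qquad v_t=\Bigl(\frac1t\int_0^t(m_s-\bar m_t)^2ds\Bigr)^{1/2},
\]
\begin{equation}\label{D}
D_t(x)=\Bigl(\frac1t\int_0^t(x-m_s)^2ds\Bigr)^{1/2}=\sqrt{(x-\bar m_t)^2+v_t^2},\qquad r_t(x)=\sigma\sqrt t\,D_t(x).
\end{equation}
The function $D_t$ is $1$-Lipschitz. We omit $t$ and $x$ when they are fixed. Let $\gamma$ be the standard Gaussian density, and put
\[
Q_rg(x)=\int_\R g(x+r\zeta)\gamma''(\zeta)\,d\zeta .
\]
Differentiating the kernel gives
\begin{equation}\label{Q}
|Q_rg|+r|\partial_rQ_rg|\le C\|g\|_\infty .
\end{equation}
We call a family of random variables \emph{tame} if it is bounded in every $\mathbb D^{k,q}$, uniformly in the times, the starting point and the paths on which it depends. Products of tame variables are tame, and so are fixed powers of $G_t/G_s$.

\begin{lemma}[Smoothing at scale $r$]\label{lem:smooth}
Suppose $r=r_t(x)>0$. Then $Y_s=(X_s-x)/r$, $0\le s\le t$, is tame, and $X_t$ has a density. For tame $F$ and smooth $g$ with polynomially bounded derivatives,
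\begin{equation}\label{ibp}
|\E[Fg^{(k)}(X_t)]|\le C_kr^{-k}\bigl(\E|g(X_t)|^2\bigr)^{1/2}.
\end{equation}
If in addition $\E|F-1|^2\le Ct$, then
\begin{equation}\label{gauss}
\bigl|r^2\E[Fg''(X_t)]-Q_rg(x)\bigr|\le Ct^{1/4}\|g\|_\infty .
\end{equation}
The constants do not depend on $t\le T$, $x$ or $m$.
\end{lemma}

\begin{proof}
Put $q_s=(x-m_s)/(\sqrt tD)$, so that $\|q\|_{L^2(0,t)}=1$. Then
\[
dY_s=(q_s+\sigma Y_s)\Bigl(dB_s-\frac\lambda\sigma ds\Bigr),\qquad
Y_s=G_s\int_0^sG_u^{-1}q_u\Bigl(dB_u-\Bigl(\frac\lambda\sigma+\sigma\Bigr)du\Bigr).
\]
The second formula and the continuity of the stochastic integral on the Malliavin--Sobolev spaces \cite[Section 1.5]{Nualart} show that $Y_s$ is tame. Moreover $\mathcal D_uY_t=(q_u+\sigma Y_u)G_t/G_u$ for $u\le t$, so
\[
\|\mathcal DY_t\|_{L^2}\ge\Gamma\inf_{u\le t}G_t/G_u,\qquad\Gamma:=\|q+\sigma Y\|_{L^2(0,t)}.
\]
We bound $\Gamma$ from below by a simple form of the argument of \cite{Norris}. The martingale $Z_s=\int_0^s(q+\sigma Y)\,dB$ has $\langle Z\rangle_t=\Gamma^2$, and
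\[
1\le\Gamma+\sigma\sqrt T\sup_{s\le t}|Y_s|\le(1+|\lambda|T)\Gamma+\sigma\sqrt T\sup_{s\le t}|Z_s| .
\]
For $z\le(2+2|\lambda|T)^{-1}$, the exponential martingale inequality therefore gives
\[
\mathbb P(\Gamma\le z)\le2\exp\bigl(-1/(8\sigma^2Tz^2)\bigr).
\]
Thus all negative moments of $\|\mathcal DY_t\|_{L^2}$ are uniformly bounded. Theorem~\ref{thm:IBP} gives the density and \eqref{ibp}.

Applying Theorem~\ref{thm:IBP} to $FY_t^j$ and $\varphi(y)=e^{\ii\xi y}$ shows that $\xi\mapsto\E[Fe^{\ii\xi Y_t}]$ is bounded in the Schwartz space. Hence the signed measure $\E[F;\,Y_t\in d\zeta]$ has a density $\pi$ that is bounded in the Schwartz space. The variable $\int_0^tq\,dB$ is standard Gaussian, and it differs from $Y_t$ by $O(\sqrt t)$ in $L^2(\mathbb P)$. So, for every $k$,
\[
\bigl|\E[Fe^{\ii\xi Y_t}]-e^{-\xi^2/2}\bigr|\le\min\bigl\{C\sqrt t(1+|\xi|),\ C_k(1+|\xi|)^{-k}\bigr\}.
\]
Plancherel's theorem yields $\|\pi''-\gamma''\|_2\le Ct^{1/3}$. By Cauchy--Schwarz on $\{|\zeta|\le t^{-1/6}\}$ and rapid decay outside this set, $\|\pi''-\gamma''\|_1\le Ct^{1/4}$. Since $r^2\E[Fg''(X_t)]=\int g(x+r\zeta)\pi''(\zeta)\,d\zeta$, this proves \eqref{gauss}.
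\end{proof}

The next expansion underlies both the uniqueness proof and the examples. The quantities $D,r,v$ refer to the path $m$, and $\bar b_t=\frac1t\int_0^tb_s\,ds$.

\begin{lemma}[Change of path]\label{lem:exp}
Let $m,\tilde m$ be continuous and $0<t\le1$. Let $0<\nu\le\mu$ satisfy $\frac1t\int_0^t|b|\le\nu$ and $\frac1t\int_0^tb^2\le\mu^2$. If $D=D_t(x)\ge2\mu$, then for every bounded Borel $g$,
\begin{equation}\label{exp}
\Bigl|(\tilde P_t-P_t)g(x)+\bar b_t\,\frac{x-\bar m_t}{D^2}\,Q_rg(x)\Bigr|
\le C\|g\|_\infty\Bigl(\frac{\mu(\mu+v)}{D^2}+t^{1/4}\frac\nu D\Bigr),
\end{equation}
where $C$ depends only on $\lambda$ and $\sigma$. In particular, $|(\tilde P_t-P_t)g(x)|\le C\|g\|_\infty\mu/D$.
\end{lemma}

\begin{proof}
The assertion bounds the total variation of a signed measure, so we may take $g\in C_c^\infty$ with $\|g\|_\infty=1$. Let $u(s,y)=\E[g(X_t)\mid X_s=y]$ be the solution of the backward equation for $m$. The generators for $\tilde m$ and $m$ differ by
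\[
\lambda b_s\partial_y+\sigma^2b_s\bigl(\tfrac12b_s+m_s-y\bigr)\partial_{yy}.
\]
Let $X^{(s)}$ solve \eqref{SDE} with the path that equals $\tilde m$ on $[0,s]$ and $m$ on $(s,t]$, and put $G_{s,t}=G_t/G_s$. It\^o's formula for $u(s,\tilde X_s)$ and the Markov property give
\[
(\tilde P_t-P_t)g(x)=\int_0^tb_s\,\E\Bigl[\lambda G_{s,t}\,g'(X^{(s)}_t)+\sigma^2\bigl(\tfrac12b_s+m_s-X^{(s)}_s\bigr)G_{s,t}^2\,g''(X_t^{(s)})\Bigr]ds .
\]
Let $D^{(s)},r^{(s)},Y^{(s)}$ be the quantities of Lemma~\ref{lem:smooth} for this path, on the whole interval $[0,t]$. The triangle inequality gives $|D^{(s)}-D|\le\mu\le D/2$. Write
\[
\tfrac12b_s+m_s-X_s^{(s)}=-(x-\bar m_t)+\bigl(m_s-\bar m_t+\tfrac12b_s\bigr)-r^{(s)}Y_s^{(s)} .
\]
By \eqref{ibp}, the last summand and the term containing $g'$ contribute at most $Ct\nu/r\le C\sqrt t\,\nu/D$. The middle summand contributes at most
\[
Cr^{-2}\int_0^t|b_s|\bigl(|m_s-\bar m_t|+|b_s|\bigr)ds\le C\mu(\mu+v)/D^2 .
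\]
For the first summand, \eqref{gauss} and \eqref{Q} give
\[
\E\bigl[G_{s,t}^2g''(X_t^{(s)})\bigr]=r^{-2}\bigl(Q_rg(x)+O(t^{1/4}+\mu/D)\bigr).
\]
Since $r^2=\sigma^2tD^2$ and $|x-\bar m_t|\le D$, this summand produces the main term, with an error $O(t^{1/4}\nu/D+\mu^2/D^2)$. The last assertion follows from $\mu+v\le2D$.
\end{proof}

\section{Uniqueness}\label{sec:U}

Let $m,\tilde m\in C([0,1];\R^d)$ be bounded by $M$, and assume that
\[
W(t):=\int_0^t|b_s|^2ds>0\qquad\text{for all }t\in(0,1].
\]
Set
\[
\mu(t)=\sqrt{W(t)/t},\qquad\nu(t)=\frac1t\int_0^t|b_s|\,ds,\qquad t_n=2^{-n},\qquad W_n=W(t_n).
\]
We use the norms $\|f\|_\sharp=\|f\|_1+\|f\|_\infty$ and $\|g\|_*=\sup_x\langle x\rangle^d|g(x)|$, where $\langle x\rangle=(1+|x|^2)^{1/2}$. In the following estimate the logarithm of \eqref{heur} appears only once in the sum over all time scales.

\begin{proposition}[Summed stability estimate]\label{prop:key}
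Let $f,g$ be Borel with $\|f\|_\sharp,\|g\|_*<\infty$. There are numbers $\Lambda_n\ge0$ such that
\begin{equation}\label{key}
\Bigl|\int f(\tilde P_t-P_t)g\Bigr|\le C\|f\|_\sharp\|g\|_*\bigl(\mu(t)+\Lambda_n\nu(t)\bigr),\qquad t\in[t_{n+1},t_n],\ n\ge0,
\end{equation}
and
\begin{equation}\label{sum}
\sum_{n<N}\Lambda_n\le N+\log_+\frac1{W_N},\qquad N\ge1 .
\end{equation}
The constant $C$ depends only on $d,\lambda,\sigma,M$.
\end{proposition}

\subsection{Counting the intervals near a moving hyperplane}

Fix one coordinate of $m$, and define $\bar m_t,v_t,D_t,r_t$ from it as in Section~\ref{sec:sens}. Let $\mathcal T_n$ be the family of dyadic intervals $I\subset\R$ such that
\[
\sqrt{W_n}\le|I|\le1\qquad\text{and}\qquad D_{t_n}\le6|I|\ \text{ on }I .
\]

\begin{lemma}[Counting estimate]\label{lem:count}
We have $\#\bigcup_{n=1}^N\mathcal T_n\le C\bigl(N+\log_+(1/W_N)\bigr)$, with an absolute constant.
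\end{lemma}

\begin{proof}
Write $c_n=\bar m_{t_n}$ and $s_n=v_{t_n}$. By \eqref{D}, $D_{t_{n+1}}\le\sqrt2D_{t_n}$. Evaluating at $c_n$ gives
\[
|c_{n+1}-c_n|\le\sqrt2s_n,\qquad s_{n+1}\le\sqrt2s_n .
\]
Fix a dyadic length $\delta\in[\sqrt{W_N},1]$ and let $E_\delta=\{1\le n\le N:s_n\le6\delta\}$. If $I\in\mathcal T_n$ has length $\delta$, then $n\in E_\delta$ and $I\subset[c_n-6\delta,c_n+6\delta]$. Split $E_\delta$ into maximal blocks of consecutive integers, and let $k_\delta$ be the number of blocks. Following the motion of $c_n$ within each block, we find at most
\[
12k_\delta+\sqrt2\sum_{n\in E_\delta}s_n/\delta
\]
intervals of length $\delta$ in the union.

We now sum over $\delta$. For each $n$, the sum of $s_n/\delta$ over dyadic $\delta\ge s_n/6$ is at most $12$. A block ends either at $N$ or at an $n$ with $s_n\le6\delta<\sqrt2s_n$. For each $n$, the latter holds for at most one $\delta$. Hence $\sum_\delta k_\delta$ is at most $N$ plus the number of admissible lengths.
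\end{proof}

\subsection{The stability estimate}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Normalize $\|f\|_\sharp=\|g\|_*=1$. We change $m$ into $\tilde m$ one coordinate at a time, keeping the original $W,\mu,\nu$, and finally average the $d$ sequences obtained. It is thus enough to consider paths that differ only in the first coordinate.

Write $x=(y,z)\in\R\times\R^{d-1}$, with $z$ absent if $d=1$. Let $P'_t$ be the common transition operator in $z$. The change of variables in \eqref{push} gives
\begin{equation}\label{weight}
\int\langle z\rangle^jP_t'\varphi\,dz\le C\int\langle z\rangle^j\varphi\,dz,\qquad\varphi\ge0,\quad j\in\{0,d\}.
\end{equation}
Fix $t\in[t_{n+1},t_n]$ and put $h=P'_tg$. Then $|h(y,z)|\le h^*(z):=P'_t(\langle\cdot\rangle^{-d})(z)$, where $h^*\le1$ and $\int h^*dz\le C$. We shall apply Lemma~\ref{lem:exp} to $h(\cdot,z)$.

\medskip\noindent\textbf{The Whitney decomposition.}
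The maximal dyadic intervals $I$ with $|I|\le\inf_ID_t$ partition $\{D_t>0\}$. By maximality and the Lipschitz property, $|I|\le D_t\le4|I|$ on $I$. Let $\mathcal W$ consist of those with $2\mu\le|I|\le1$. Since $D_{t_{n+1}}\le\sqrt2D_t$ and $\mu\ge\sqrt{W_{n+1}}$, we have $\mathcal W\subset\mathcal T_{n+1}$.

A point not covered by $\mathcal W$ satisfies either $D_t\le8\mu$ or $D_t>\max\{1,8\mu\}$. The first set has length at most $16\mu$, and so contributes at most $C\mu$ to \eqref{key}. The second contributes at most $C\mu\|f\|_1$, by the last assertion of Lemma~\ref{lem:exp}. Where $D_t\ge2\mu$ we have $3D_t\ge|y-\bar m_t|+v+\mu$, so the integral of $\mu(\mu+v)/D_t^2$ over this set is at most $C\mu$. Therefore \eqref{exp} gives
\begin{equation}\label{whit}
\Bigl|\int f(\tilde P_t-P_t)g\Bigr|\le C\mu+C\nu\sum_{I\in\mathcal W}\Bigl(t^{1/4}+\int|K_I(z)|\,dz\Bigr),
\end{equation}
where
\[
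K_I(z)=\int_If(y,z)\,\frac{y-\bar m_t}{D_t(y)^2}\,Q_{r_t(y)}h(y,z)\,dy .
\]
Here and below, $Q_r$ and all convolutions act in $y$.

\medskip\noindent\textbf{The factorization.}
Let $\psi$ be the derivative of the centered Gaussian density of variance $1/2$, and let $\psi_r=r^{-1}\psi(\cdot/r)$. Then $\psi$ is odd and $Q_rh=\psi_r*\psi_r*h$. On $I\in\mathcal W$, the function $r_t$ takes values in
\[
A_{n,I}=\bigl[\sigma\sqrt{t_{n+1}}\,|I|,\ 4\sigma\sqrt{t_n}\,|I|\bigr].
\]
Define $\mathcal M_{n,I}\varphi=\sup_{r\in A_{n,I}}|\psi_r*\varphi|$.

Divide $I$ into $\lceil t^{-1/4}\rceil$ equal intervals $J$. On each $J$, replace $(y-\bar m_t)/D_t(y)^2$ and $r_t(y)$ by their values at the midpoint. The first function is bounded by $1/|I|$ and varies by $O(t^{1/4}/|I|)$ on $J$. The second varies by a relative amount $O(t^{1/4})$. By \eqref{Q}, the total change in $K_I(z)$ is $O(t^{1/4}h^*(z))$. For the resulting constant $r$,
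\[
\int_Jf\,Q_rh\,dy=-\int_\R\bigl(\psi_r*(1_Jf)\bigr)(\psi_r*h)\,dy,
\]
and
\[
\|\psi_r*(1_Jf)-1_J(\psi_r*f)\|_{L^1(dy)}\le\iint|\psi_r(y-y')|\,|1_J(y)-1_J(y')|\,dy\,dy'\le Cr\le Ct^{1/4}|J| .
\]
It follows that
\[
|K_I(z)|\le Ct^{1/4}h^*(z)+\frac1{|I|}\int_I(\mathcal M_{n,I}f)(\mathcal M_{n,I}h)\,dy .
\]
The Markov operator $P_t'$ commutes with convolution in $y$, so $(\mathcal M_{n,I}h)^2\le P'_t[(\mathcal M_{n,I}g)^2]$. By Young's inequality and \eqref{weight}, the summand in \eqref{whit} is at most $Ca_{n,I}$, where
\[
a_{n,I}:=t_n^{1/4}+\frac1{|I|}\int_I\int\Bigl(\langle z\rangle^{-d}(\mathcal M_{n,I}f)^2+\langle z\rangle^d(\mathcal M_{n,I}g)^2\Bigr)dz\,dy .
\]
This number no longer depends on $t\in[t_{n+1},t_n]$.

\medskip\noindent\textbf{The summation.}
If $\Psi$ is a Schwartz function of mean zero and $\varphi\in L^\infty(\R)$, then
\begin{equation}\label{carl}
\int_0^{4\sigma|I|}\int_I|\Psi_r*\varphi|^2\,dy\,\frac{dr}r\le C|I|\,\|\varphi\|_\infty^2 .
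\end{equation}
Indeed, the part $\varphi1_{3I}$ is handled by Plancherel's theorem, and the convolution with the remaining part is $O(\|\varphi\|_\infty r/|I|)$ on $I$. We have $r\partial_r\psi_r=\tilde\psi_r$ with $\tilde\psi(\zeta)=-(\zeta\psi(\zeta))'$. The Sobolev inequality in the variable $\log r$ thus gives
\[
(\mathcal M_{n,I}\varphi)^2\le C\int_{A_{n,I}}\bigl(|\psi_r*\varphi|^2+|\tilde\psi_r*\varphi|^2\bigr)\frac{dr}r .
\]
For fixed $I$, the intervals $A_{n,I}$ have bounded overlap. Also $|f|\le1$, $|g(y,z)|\le\langle z\rangle^{-d}$, and $\langle z\rangle^{-d}$ is integrable on $\R^{d-1}$. Hence \eqref{carl} yields $\sum_{n\ge0}a_{n,I}\le C$ for every $I$. By Lemma~\ref{lem:count},
\[
\sum_{n<N}\sum_{I\in\mathcal T_{n+1}}a_{n,I}\le C_0\bigl(N+\log_+(1/W_N)\bigr).
\]
We conclude by taking $\Lambda_n=C_0^{-1}\sum_{I\in\mathcal T_{n+1}}a_{n,I}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:U}}

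Existence is contained in Lemma~\ref{lem:red}. Suppose that $\Phi$ has two different fixed points $m,\tilde m$, and restart both solutions at the last time up to which these paths agree. An integrable, uniformly continuous function belongs to $C_0$. By Lemma~\ref{lem:basic}(i), the hypotheses of the theorem therefore still hold after the restart. Extending the paths by constants if necessary, we are in the setting of this section, and for small $t$,
\[
|b_t|\le C\sum_{g\in\{w,\,x_1w,\dots,\,x_dw\}}\Bigl|\int\rho_0(\tilde P_t-P_t)g\Bigr| .
\]
Each of these functions $g$ decays faster than any power.

If $L$ is continuous, split $g$ into a $C_c^\infty$ function and a remainder of arbitrarily small norm $\|\cdot\|_*$. If instead $\rho_0\in C_0$, split $\rho_0$ into a $C_c^\infty$ function and a remainder of arbitrarily small norm $\|\cdot\|_\sharp$. The smooth parts contribute $O(\sqrt t\,\mu(t))$, by Lemma~\ref{lem:basic}(ii). Apply Proposition~\ref{prop:key} to the remainders and average the $d+1$ sequences. With $\varepsilon=1/60$, we obtain an index $n_0$ and a sequence satisfying \eqref{sum} such that
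\begin{equation}\label{small}
|b_t|\le\varepsilon\bigl(\mu(t)+\Lambda_n\nu(t)\bigr),\qquad t\in[t_{n+1},t_n],\ n\ge n_0 .
\end{equation}

Fix $n\ge n_0$, and put
\[
\tau=t_{n+1},\qquad a=\varepsilon(1+\Lambda_n),\qquad V(t)=\int_0^t|b_s|\,ds,\qquad F=W+aV^2/\tau .
\]
On $[\tau,2\tau]$, \eqref{small} gives $|b|\le\varepsilon\sqrt{W/\tau}+aV/\tau$. Therefore
\[
F'\le2|b|^2+\frac{a^2V^2}{\tau^2}\le\frac{4\varepsilon^2W}\tau+\frac{5a^2V^2}{\tau^2}\le\frac{5a}\tau F .
\]
By Cauchy--Schwarz, $F(\tau)\le(1+a)W(\tau)$. Hence $W_n\le e^{6a}W_{n+1}$.

Let $z_N=\log(1/W_N)$. Since $W_N\le4M^22^{-N}$, we have $z_N\ge N/2$ for large $N$. For such $N$, summing over $n$ and using \eqref{sum} gives
\[
z_N-z_{n_0}\le6\varepsilon(2N+z_N)\le30\varepsilon z_N=z_N/2 .
\]
Thus $z_N$ is bounded above, which is a contradiction. \qed

\section{Non-uniqueness}\label{sec:N}

\subsection{The objective and the initial density}

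Let $\chi$ be smooth and even, with $0\le\chi\le1$, $\chi=1$ on $[-\frac12,\frac12]$, and support in $[-1,1]$. In case (a) of Theorem~\ref{thm:N}, put $\eta\equiv1$. In case (b), choose $\delta_j>0$ with $\delta_1\le\frac14$, $\delta_{j+1}\le\delta_j/4$ and $\delta_j\Theta(j^3)\le2^{-j}$, and put
\[
\eta(x)=\Bigl(1+\sum_{j\ge1}\chi(x/\delta_j)\Bigr)^{-1},\qquad x\ne0 .
\]
In this case $\eta(x)\to0$ as $x\to0$. In both cases $\eta$ is even, and
\begin{equation}\label{eta}
|x^k\eta^{(k)}(x)|\le C_k,\qquad1\le1/\eta(x)\le C\log(e/|x|),\qquad0<|x|\le1 .
\end{equation}

Let $f_*$ be a smooth even probability density supported in $\{\frac14\le|x|\le\frac12\}$. For $0<a\le\frac12$ define
\[
S(x)=\eta(x)\chi(x)\sin\frac1x,\qquad\phi(x)=x\chi(x),\qquad
f(x)=\frac{f_*(x)}2+K\chi(x/a)\,\frac{1+\sin(1/|x|)}{\eta(x)},
\]
with $S(0)=f(0)=0$. The constant $K=K(a)$ is determined by $\int f=1$, so $K\to\infty$ as $a\to0$. The functions $S,\phi$ are odd and $f$ is even. With $\omega(x)=e^{-\beta x^2}$, set
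\begin{align*}
w(x)&=\Bigl(\omega(x_1)\omega(x_2)+\theta\bigl(S(x_1)\phi(x_2)+\phi(x_1)S(x_2)\bigr)\Bigr)\prod_{i\ge3}\omega(x_i),\\
\rho_0(x)&=f(x_1)f(x_2)\prod_{i\ge3}f_*(x_i),\qquad L=-\beta^{-1}\log w .
\end{align*}
The perturbation in $w$ is supported in $|x_1|,|x_2|\le1$. We can thus fix $\theta>0$ so small that $w>0$ and $|L-|x|^2|\le\varepsilon$. We then fix $a$ so small that
\begin{equation}\label{kappa}
\kappa:=\theta K\frac{\int x\phi f}{(\int\omega f)^2}\ge\frac{\theta K}2\int x^2f_*\ge3,
\end{equation}
and put $p=\kappa-1$.

In case (a), $\rho_0$ is bounded. In case (b), $L$ is continuous, and $\rho_0\in L^q$ for all $q<\infty$ by \eqref{eta}. Moreover, the part of the support where $\delta_{j+1}\le\min(|x_1|,|x_2|)<\delta_j$ has measure $O(\delta_j)$. On it, $\rho_0\le Cj^2$, which is at most $j^3$ for large $j$. Hence $\int\Theta(\rho_0)<\infty$.

\subsection{The resonance estimate}

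For a small $T_0>0$, consider the set of scalar paths
\[
\mathcal C=\{m\in C([0,T_0];\R):|m_t|\le2t^p\}.
\]
Constants below may depend on the data just fixed, but not on $m\in\mathcal C$ or $T_0$.

\begin{lemma}[Resonance]\label{lem:res}
Uniformly for $m\in\mathcal C$,
\[
\int_\R Sf_t^m\,dx=K\bar m_t+O(t^{p+1/5})\qquad\text{as }t\to0 .
\]
\end{lemma}

\begin{proof}
The function $P^0_tS$ is odd, so the integral equals $\int f(P_t^m-P^0_t)S$. We split it at $|x|=t^{3/4}$.

\medskip\noindent\textbf{The inner region.}
Let $S_0=S$ and $S_k(y)=\int_0^yS_{k-1}$. We claim that $|S_k(y)|\le C_k|y|^{2k}$. Say that a smooth function $A$ on $(0,1]$ has order $j$ if $|A^{(i)}(y)|\le C_iy^{j-i}$ for all $i$. By \eqref{eta}, $\eta\chi$ has order $0$. Suppose that $A$ has order $j\ge0$, and iterate the identity
\[
Ae^{\ii/y}=\bigl(\ii y^2Ae^{\ii/y}\bigr)'-\ii(y^2A)'e^{\ii/y}.
\]
For any $n$, this expresses the primitive of $Ae^{\ii/y}$ that vanishes at $0$ as $A_1e^{\ii/y}+O(y^n)$, with $A_1$ of order $j+2$. The claim follows on $[-1,1]$ by induction and parity. On each side of this interval, $S_k$ is a polynomial of degree less than $k$, so the claim holds on $\R$.

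Since $X_t$ has a density, mollification extends \eqref{ibp} to $g=S_k$. As $Y_t$ is tame, we obtain
\[
|P_t^mS(x)|\le C_k\bigl((|x|+r)^2/r\bigr)^k,\qquad r=r_t(x)>0 .
\]
Suppose $|x|\le t^{3/4}$ and $|x-\bar m_t|\ge t^{2p-1}$. Then $\sigma\sqrt t|x-\bar m_t|\le r\le Ct^{5/4}$ and $x^2\le2(x-\bar m_t)^2+8t^{2p}$. Therefore
\[
\frac{(|x|+r)^2}r\le2r+\frac C{\sqrt t}\Bigl(|x-\bar m_t|+\frac{t^{2p}}{|x-\bar m_t|}\Bigr)\le Ct^{1/4}.
\]
Taking $k\ge4p+4$ gives $|P^m_tS(x)|\le Ct^{p+1}$. By \eqref{eta}, the integral of $f$ over the excluded interval is $O(t^{2p-1}\log(1/t))$, and $2p-1\ge p+1$. The same bounds hold for the path $0\in\mathcal C$. The inner region thus contributes $O(t^{p+1}\log(1/t))$.

\medskip\noindent\textbf{The outer region.}
Apply Lemma~\ref{lem:exp} with base path $0$, second path $m$, and $\mu=\nu=2t^p$. Then $v=0$, $D=|x|$ and $r=\tau|x|$, where $\tau=\sigma\sqrt t$. On $t^{3/4}<|x|\le1$ we have $f\le C\log(1/t)$. By parity, the contribution of this region is
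\begin{equation}\label{outer}
-2\bar m_t\int_{t^{3/4}}^1\frac{f(x)}x\,Q_{\tau x}S(x)\,dx+O\bigl((t^{2p-3/4}+t^{p+1/4})\log^2(1/t)\bigr).
\end{equation}
For $0<x\le1$ and $\zeta\in\R$,
\[
S\bigl(x(1+\tau\zeta)\bigr)=\eta(x)\chi(x)\sin\frac{1-\tau\zeta}x+O\Bigl(\tau|\zeta|+\frac{\tau^2\zeta^2}x\Bigr).
\]
This follows from \eqref{eta} and Taylor's formula if $\tau|\zeta|\le\frac12$, and from boundedness otherwise. Integrating against $\gamma''$ gives
\[
Q_{\tau x}S(x)=-\frac{\tau^2}{x^2}e^{-\tau^2/(2x^2)}S(x)+O(t^{1/4}),\qquad t^{3/4}\le x\le1 .
\]
After the substitution $u=1/x$, \eqref{outer} becomes
\[
2\bar m_t\int_1^{t^{-3/4}}(fS)(1/u)\,\tau^2ue^{-\tau^2u^2/2}\,du+O\bigl(t^{p+1/4}\log^2(1/t)\bigr).
\]
The product $fS$ is bounded, and for $u\ge2/a$,
\[
(fS)(1/u)=K(1+\sin u)\sin u=K\bigl(\tfrac12+\sin u-\tfrac12\cos2u\bigr).
\]
The weight $\tau^2ue^{-\tau^2u^2/2}$ is a probability density on $(0,\infty)$ whose derivative has $L^1$ norm $O(\tau)$. Its mass outside $[2/a,t^{-3/4}]$ is $O(\tau^2)$. Integrating the oscillatory terms by parts, we find that the last integral equals $K/2+O(\tau)$. This proves the lemma.
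\end{proof}

\subsection{Proof of Theorem~\ref{thm:N}}

For $m\in\mathcal C$, prescribe the path $(m,m,0,\dots,0)$. The linear evolution of $\rho_0$ is a product. Its first two factors equal $f_t^m$, and its other factors are even. Writing $[\varphi]=\int\varphi f_t^m$, we get $\Phi(m,m,0,\dots,0)=(\Phi_1(m),\Phi_1(m),0,\dots,0)$, where
\[
\Phi_1(m)_t=\frac{[x\omega][\omega]+\theta\bigl([xS][\phi]+[x\phi][S]\bigr)}{[\omega]^2+2\theta[S][\phi]} .
\]
The functions $x\omega$ and $\phi$ are odd and Lipschitz. Comparison with the zero path in Lemma~\ref{lem:basic}(ii) shows that $[x\omega]$ and $[\phi]$ are $O(t^{p+1/2})$. Also $[\omega]$ and $[x\phi]$ differ from their initial values by $O(\sqrt t)$, and $[xS]$ is bounded. Lemma~\ref{lem:res} and \eqref{kappa} therefore give
\begin{equation}\label{fuchs}
\Phi_1(m)_t=\frac\kappa t\int_0^tm_s\,ds+\mathcal E(m)_t,\qquad|\mathcal E(m)_t|\le Ct^{p+1/5}.
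\end{equation}

For $|\alpha|\le1$ define
\[
\Psi_\alpha(m)_t=\alpha t^p+\mathcal E(m)_t+\kappa t^p\int_0^ts^{-\kappa}\mathcal E(m)_s\,ds .
\]
Since $\kappa=p+1$, we have $|\Psi_\alpha(m)_t-\alpha t^p|\le Ct^{p+1/5}$. Thus $\Psi_\alpha$ maps $\mathcal C$ into itself if $T_0$ is small.

The map $\Phi_1$ is continuous and compact for the uniform norm, by Lemma~\ref{lem:red}. The average $\bar m$ and the integral term of $\Psi_\alpha$ are uniformly Lipschitz in $t$ for $m\in\mathcal C$. By dominated convergence, they depend continuously on $m$. Hence $\Psi_\alpha$ is continuous and compact on the closed convex set $\mathcal C$, and it has a fixed point $m^\alpha$.

Put $J(t)=\int_0^ts^{-\kappa}\mathcal E(m^\alpha)_s\,ds$. The fixed point equation reads $m^\alpha_t=\alpha t^p+(t^\kappa J)'$. Consequently,
\[
\frac\kappa t\int_0^tm_s^\alpha\,ds=\alpha t^p+\kappa t^pJ(t)=m_t^\alpha-\mathcal E(m^\alpha)_t .
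\]
By \eqref{fuchs}, $m^\alpha=\Phi_1(m^\alpha)$. This gives a weak solution on $[0,T_0]$ with the stated expansion. Its value at $T_0$ belongs to $L^1\cap\mathcal P_4$, so Lemma~\ref{lem:red} continues it to any later time. \qed

\section{The translation estimates}\label{sec:T}

\begin{proof}[Proof of Theorem~\ref{thm:T}]
(i) By Lemma~\ref{lem:red}, it suffices to prove the estimate for $f_t^m$, where $m$ is any continuous path and $f\in L^1\cap L^\infty$. By approximation in $L^1$ and Fatou's lemma, we may assume $f\in C_c^\infty$ and $\|f\|_\infty\le1$. The function $u(t,x)=f_t^m(x)$ solves
\[
\partial_tu=d(\lambda+\sigma^2)u+(\lambda+2\sigma^2)(x-m_t)\cdot\nabla u+\frac{\sigma^2}2\sum_i(x_i-m_{t,i})^2\partial_{ii}u .
\]
The Feynman--Kac formula gives $u(t,x)=e^{d(\lambda+\sigma^2)t}\E f(\hat X_t)$. Here $\hat X$ solves \eqref{SDE} with the reversed path $s\mapsto m_{t-s}$ and with $-(\lambda+2\sigma^2)$ in place of $\lambda$. Reversal does not change $\bar m_t$. Differentiate in $x_i$, condition on the other coordinates, and apply \eqref{ibp} with $k=1$. We obtain
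\[
|u|\le C,\qquad|\partial_iu(t,x)|\le\frac C{\sqrt t\,|x_i-\bar m_{t,i}|}.
\]
Use the gradient bound if $|x_i-\bar m_{t,i}|\ge2|h|$, and the bound on $u$ otherwise. This gives
\[
|u(t,x+he_i)-u(t,x)|\le C\min\Bigl\{1,\frac{|h|}{\sqrt t\,|x_i-\bar m_{t,i}|}\Bigr\}.
\]
The square of the right side has integral $C|h|/\sqrt t$ over $x_i\in\R$. We integrate in $t$ and over the bounded range of the other coordinates. Adding $d$ coordinate translations then proves (i).

(ii) Let $f(x)=\chi(x)(1+\cos\log|x|)$, with $\chi$ as in Section~\ref{sec:N}. Let $\rho_0$ be the probability density proportional to $f(x_1)\prod_{i\ge2}\chi(x_i)$. By symmetry $m\equiv0$ is a fixed point of $\Phi$, so the solution is proportional to $f_t^0(x_1)\prod_{i\ge2}\chi_t^0(x_i)$. By \eqref{push}, uniformly in $t\in[0,T]$ as $x\to0$,
\[
\chi^0_t(x)=\E G_t^{-1}+O(|x|),\qquad
f^0_t(x)=\E G_t^{-1}+\operatorname{Re}\bigl(z_t|x|^{\ii}\bigr)+O(|x|),
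\]
where $z_t=\E G_t^{-1-\ii}$. The number $z_t$ is the exponential of a linear function of $t$, so it is bounded away from zero on $[0,T]$. Thus $f_t^0$, which is continuous on $(0,\infty)$, has no limit at $0^+$. Hence $\rho_t\notin BV(B_R)$.

Finally, as $h\downarrow0$,
\[
\frac1h\int_0^h|f_t^0(x+h)-f_t^0(x)|^2dx=\int_0^1\bigl|\operatorname{Re}\bigl(z_th^{\ii}((1+s)^{\ii}-s^{\ii})\bigr)\bigr|^2ds+O(h).
\]
The curve $s\mapsto(1+s)^{\ii}-s^{\ii}$ accumulates on a full circle as $s\downarrow0$, so it lies in no line. The last integral is therefore a positive definite quadratic form in $z_th^{\ii}\in\mathbb C\simeq\R^2$, and is at least $c|z_t|^2$. Integrating in $t$, and over a small neighborhood of $0$ in the other coordinates, proves the lower bound.
\end{proof}

\end{document}
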